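# The Exact Dimension of Learning Dynamics in a Linear Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact theories of learning work by reducing gradient flow to a few differential equations. Xu and Ziyin reduced a two-layer linear network with arbitrary initialization and one-dimensional data to a single equation. They suggested that a shortage of conservation laws may rule out a more general solution. We determine how far such a reduction can go. Define the dimension of a learning curve as the number of variables in the largest nonlinear algebraic ODE that must be solved to produce it. Any number of smaller systems may be chained together, and linear systems of any size, integrals, inverse functions and changes of time are free. For data of rank $r$, width at least $r$ and almost every initialization, we prove that the dimension is exactly $r(r+1)/2$ when the nonzero covariance eigenvalues are distinct. It is exactly $2r-1$ for whitened data with a nonzero target. Corresponding lower bounds hold at every depth.

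## 1 Introduction

Linear networks are among the few models of feature learning whose training can be solved exactly. Most solutions require balanced or aligned initial weights. The solution of Xu and Ziyin (2025) allows any initialization and any width, but requires the inputs to lie on a line. Their main theorem first reduces gradient flow to one-dimensional dynamics and then integrates it. In their conclusion, they attribute the restriction on the data to a lack of conservation laws and raise the possibility that no more general model can be solved.

Counting conservation laws cannot settle this. A linear ODE or a matrix Riccati equation may have no algebraic conservation law and still be solvable. The solution for a single neuron on whitened data (Kunin et al., 2024) also goes beyond what its one balance law provides. Even without a closed form, one might hope to describe training exactly by a few order parameters.

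We show that the number of order parameters must grow with the rank of the data, and we find its exact value. Our contributions are:

- For data of rank $r$ with distinct covariance eigenvalues, the learning curve has dimension exactly $r(r+1)/2$. The known conservation laws therefore give the best possible reduction.
- For whitened data, the dimension is exactly $2r-1$. Whitening removes the variables associated with a rotational symmetry and no others.
- The lower bounds concern the scalar training loss, for one fixed dataset, along a single trajectory. A proposed reduction may depend on the data and the initialization in any way.
- We extend the lower bounds to deep networks and multiple outputs. With $c$ outputs, a single data point already gives dimension $2c-1$.

Section 2 reviews earlier work. Section 3 states the main theorem and outlines its proof, and Section 4 treats other architectures. Complete proofs are in Appendix A.

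## 2 Related Work

**Exact solutions.** Saxe et al. (2014) solve linear networks from task-aligned weights. Fukumizu (1998), Tarmoun et al. (2021), Braun et al. (2022) and Dominé et al. (2025) use matrix Riccati equations when the data are whitened and the imbalance between the layers is zero or scalar. These initializations have measure zero at width two or more. Watanabe et al. (2026) obtain an approximate two-variable description for a structured anisotropic covariance at small initialization. Our theorem concerns exact descriptions from generic initializations.

**Conservation laws and closed equations.** Marcotte et al. (2023) find all data-independent conservation laws of two-layer linear networks. Our upper bound $r(r+1)/2$ is the dimension of their level sets. The closest negative results are those of Marcotte et al. (2026) and Tao (2026). They characterize, in several width regimes, when the predictor follows a closed gradient flow whose metric is the same for every loss. Those results address one form of reduction, under weak regularity assumptions. We fix the loss and bound the size of every algebraic reduction, with arbitrary auxiliary variables.

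**Irreducibility of differential equations.** Our notion of dimension extends the reducibility of Painlevé, Nishioka (1988) and Umemura (1988). The proof uses the Galois pseudogroup of Malgrange (2001). Testing a flow along one explicit solution is the method of Ziglin (1982), Morales-Ruiz et al. (2007) and Casale (2009). Casale and Weil (2015) use it to prove irreducibility of second-order equations. Lemma 1 below is a version of the projection and specialization theorems of Casale and Davy (2020), and Lemma 2 uses the alternating-polynomial technique of Razmyslov (1994). We prove the versions we need.

## 3 An Optimal Reduction

### 3.1 Problem Setting and Result

Consider the network $f(x)=\gamma u^TWx$ with $d$ hidden neurons. It is trained by gradient flow on the squared loss, with learning rates $\eta_u,\eta_w>0$ and $\gamma\neq0$. Rescaling the weights and inputs sets $\gamma=\eta_u=\eta_w=1$. The part of $W$ orthogonal to the data never moves, so we discard it.

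Let $r$ be the rank of the data, $\Sigma\succ0$ their $r\times r$ second-moment matrix, and $\beta$ the least-squares predictor, which we call the target. Up to an additive constant, the loss and the flow are

$$
\ell=\tfrac12(W^Tu-\beta)^T\Sigma(W^Tu-\beta),\qquad \dot u=We,\quad \dot W=ue^T,\quad e=\Sigma(\beta-W^Tu).\tag{1}
$$

The matrix $D=WW^T-uu^T$ is conserved. The *learning curve* is the function $t\mapsto\ell(u(t),W(t))$.

Functions in the following definition are complex analytic, and they need only be defined near some value of their argument.

**Definition 1.** For $N\ge1$, let $\mathcal F_N$ be the smallest class of functions of one variable that contains the constants and the identity and is closed under:

1. arithmetic, solving polynomial equations, differentiation, composition and functional inversion;
2. solving linear ODE systems of any size with coefficients in the class, and substituting members of the class into abelian functions;
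3. solving systems of at most $N-1$ first-order equations, in which each $\dot z_i$ is algebraic over the unknowns $z$ and members of the class.

The *dimension* of a function is the least $N$ for which it belongs to $\mathcal F_N$.

Time counts as one variable in item 3. With this convention, an autonomous algebraic system in $N$ variables has its solutions in $\mathcal F_N$. The class $\mathcal F_1$ already contains the elementary, hypergeometric, Bessel and elliptic functions. It is closed under integration and under solving matrix Riccati equations.

**Proposition 1.** *For every width and initialization, the learning curve has dimension at most $r(r+1)/2$. If $\Sigma$ is a multiple of the identity and $\beta\neq0$, it has dimension at most $2r-1$.*

For $r=1$, this is the one-dimensional reduction of Xu and Ziyin. Our main result is that neither bound can be improved.

**Theorem 1.** *Let $d\ge r\ge2$, and fix $\Sigma$ and $\beta$. The following hold for Lebesgue-almost every initialization.*

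1. **(Anisotropic data)** *If the eigenvalues of $\Sigma$ are distinct, the learning curve has dimension exactly $r(r+1)/2$.*
2. **(Whitened data)** *If $\Sigma$ is a multiple of the identity and $\beta\neq0$, the learning curve has dimension exactly $2r-1$.*

**Remark.** The loss is a polynomial in the predictor $W^Tu$, so the lower bounds also apply to any description of the predictor or the weights. They hold with probability one under independent Gaussian initialization, for any positive variances and learning rates. At finite width, the linear dynamics of the kernel regime can thus be exact only in a limit or for exceptional weights.

For $r=2$, both cases give dimension three. No combination of classical special functions, scalar first-order equations and planar autonomous systems produces the learning curve. For $r=10$, the dimensions are $55$ and $19$. They always exceed $r$, the number of parameters of the predictor itself.

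### 3.2 Why is no further reduction possible?

Here is an outline of the proof. A flow has a Lie algebra of infinitesimal transformations that preserve all its algebraic invariants, including those involving derivatives with respect to the initialization. A reduction to smaller systems forces this algebra to satisfy a polynomial identity. The identity can be chosen to fail for general vector fields transverse to the trajectories. It therefore suffices to show that the algebra contains all such fields.

To do so, we embed the solvable one-dimensional model in the larger network: one neuron learns one input direction while the others stay fixed. We then follow nearby trajectories around loops in complex time. Three effects appear.

1. **Misalignment is hypergeometric.** A small misalignment between the active neuron and an idle one obeys an irreducible hypergeometric equation.
2. **The learned kernel varies.** The ratios of the eigenvalues of the final tangent kernel depend on which minimum is reached. This gives nonlinear terms that couple the neurons.
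3. **Misalignments rotate features.** Two misalignments together rotate a pair of idle neurons. For anisotropic data, no algebraic change of variables removes this rotation.

Together these effects generate every transverse vector field.

## 4 Other Architectures

The lower bounds pass from a network to any larger network that contains it as an invariant part or as a scaling limit.

**Corollary 1.** *Consider a linear network of any depth $L\ge2$, with any number of outputs and all hidden widths at least $k\ge2$. For almost every initialization:*

1. *If $\Sigma$ has at least $k$ distinct eigenvalues, the learning curve has dimension at least $k(k+1)/2$, whatever the target.*
2. *If the data are whitened and $r\ge k$, it has dimension at least $2k-1$. This holds for every rank-one target matrix and for almost every target matrix.*

In particular, the Riccati solutions cannot be extended to generic imbalance, even by allowing arbitrary linear ODEs. The scalar output in the model of Xu and Ziyin is also essential.

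**Corollary 2.** *Train a two-layer linear network with $c\ge2$ outputs and width $d\ge c$ on one data point with nonzero input and label. For almost every initialization, the learning curve has dimension exactly $2c-1$.*

## 5 Conclusion

For a two-layer network at least as wide as the rank of its data, we have found the smallest exact description of generic training. Its dimension is quadratic in the rank for distinct covariance eigenvalues and linear in the rank for whitened data. This confirms the suggestion of Xu and Ziyin about higher-dimensional data and makes it quantitative.

We obtain only bounds for partially repeated eigenvalues, narrower networks and deeper networks. The theorem does not restrict approximate reductions, infinite-width limits or special initializations.

## A Theoretical Concerns

We use the following classical facts.

- **Constants.** For differential fields $K\subset K'$, the field $K$ and the constants of $K'$ are linearly disjoint over the constants of $K$ (Kolchin, 1973).
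- **Vector fields.** The Lie algebra $\mathrm{Vect}_n$ of polynomial vector fields on $\mathbb C^n$ is simple and contains $\mathfrak{sl}_{n+1}$. For $n\ge2$, it is generated by the fields of degree at most two. The quadratic fields split into two inequivalent irreducible $\mathfrak{gl}_n$-modules, one of which consists of the divergence-free fields.
- **Fuchsian systems.** The monodromy of $d\xi/ds=\big(\frac{A_0}{s-s_0}+\frac{A_1}{s-s_1}\big)\xi$ is generated by matrices $M_0,M_1$. The eigenvalues of $M_0$, $M_1$ and $M_0M_1$ are $e^{2\pi i\lambda}$, where $\lambda$ runs over the eigenvalues of $A_0$, $A_1$ and $A_0+A_1$, respectively. Single-valued solutions are rational.
- **Poincaré's theorem.** A holomorphic vector field is holomorphically linearizable at a zero whose eigenvalues are negative and linearly independent over $\mathbb Q$. The linearization persists, and depends holomorphically on parameters, under small perturbations.

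### A.1 Proof of Proposition 1

First, let $K$ be a finitely generated field of functions that is closed under $d/dt$ and has transcendence degree at most $N$ over $\mathbb C$. We claim that $K\subset\mathcal F_N$. If $K\neq\mathbb C$, choose a transcendence basis $\tau,z_1,z_2,\dots$. As functions of $\tau$, the $z_i$ satisfy a system allowed by item 3, and every element of $K$ is algebraic over $\tau$ and the $z_i$. Now compute $t=\int d\tau/\dot\tau$, invert, and compose.

Put $\theta=[u,W]$ and $J=\mathrm{diag}(-1,I_r)$, so that $D=\theta J\theta^T$. Equation (1) reads

$$
\dot\theta=\theta\begin{pmatrix}0&e^T\\ e&0\end{pmatrix}.
$$

The matrix on the right belongs to $\mathfrak{so}(J)$. Hence $\theta(t)=\theta(0)g(t)$ with $g(t)\in SO(J)$, a group of dimension $r(r+1)/2$. This proves the first bound.

For whitened data, rotate and rescale so that $\Sigma=I$ and $\beta=\mathbf e_1$. With $a=W\mathbf e_1$,

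$$
\dot u=a-(D+u^Tu)u,\qquad \dot a=(1-u^Ta)u,\qquad 2\ell=u^TDu+(u^Tu)^2-2u^Ta+1.\tag{2}
$$

The pair $(u,a)$ depends only on the first two columns of $g$. These range over a variety of dimension $2(r+1)-3=2r-1$. ∎

### A.2 Identities of a Flow

A *system* $(V,X)$ is a smooth irreducible complex algebraic variety with a nonzero algebraic vector field. We pass to dense open subsets when needed. A *factor map* is a dominant rational map that carries one vector field to another. A *general* point avoids a proper subvariety, and a *very general* point avoids countably many.

For a system, let $E$ be the common kernel of the differentials of its rational first integrals.

> **(F)** A factor map $V'\to V$ sends $E$ onto $E$ at general points.

To see this, take a transcendence basis $a$ of the first integrals on $V$. Complete it by $b$ to a transcendence basis of $\mathbb C(V)$, and by $c$ to one of the first integrals on $V'$. Linear disjointness makes $(a,b,c)$ algebraically independent. Thus $db$ takes arbitrary values on $\ker(da,dc)$, which proves (F).

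Let $R_q$ be the variety of *frames* of order $q$, meaning $q$-jets of local isomorphisms $(\mathbb C^{\dim V},0)\to V$. Vector fields on $V$ lift to $R_q$. This identifies the tangent space at a frame over $x$ with the space of $q$-jets of vector fields at $x$. Write $E_q$ for the kernel $E$ of the lifted system $(R_q,X)$.

By (F), the maps $E_{q+1}\to E_q$ are onto. At a very general frame of infinite order, their inverse limit is a space $\mathfrak g$ of formal vector fields at $x$.

> **(P)** Elements of $\mathfrak g$ preserve every $X$-invariant algebraic tensor field, distribution, or form defined on an invariant distribution. In particular, they commute with $X$.

Indeed, the Taylor coefficients of such an object, written in the frame, are rational first integrals on the spaces $R_q$.

A multilinear Lie polynomial $p$ is an *identity for* a rational function $h$ if, at very general frames,

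$$
dh\big(p(Z_1,\dots,Z_m)(x)\big)=0\qquad\text{for all }Z_i\in\mathfrak g.
$$

This condition involves only $E_q$, for any fixed $q\ge m$.

**Lemma 1.**

*(a) For a factor map $\pi$, the functions $h$ and $h\circ\pi$ have the same identities.*

*(b) Let $V=\mathbb C^k\times V'$, and let $\sigma_\varepsilon$ multiply the coordinates of $\mathbb C^k$ by integer powers of $\varepsilon$. Suppose that $\varepsilon^i\sigma_\varepsilon^*X\to X_0\neq0$ and $\varepsilon^jh\circ\sigma_\varepsilon\to h_0$ as $\varepsilon\to0$. Then an identity for $h$ under $X$ is an identity for $h_0$ under $X_0$.*

*(c) Identities for a regular function pass to its restriction to an invariant subvariety $\{c\}\times V'$ on which $X$ is not identically zero.*

*(d) An identity for $h$ is an identity for $Xh$.*

*Proof.* (a) Consider pairs $(\varphi',\varphi)$ of frames upstairs and downstairs, based at corresponding points. Both projections from the variety of pairs are factor maps. The Taylor coefficients of $\varphi^{-1}\circ\pi\circ\varphi'$ are first integrals on it. Its kernel $E$ therefore consists of pairs of jets of $\pi$-related vector fields. By (F), every element of either $E_q$ occurs in such a pair. Brackets of related fields are related, so (a) follows.

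(b) Let $m$ be the transcendence degree of the first integrals $F$ on $R_q$. Let $I\subset\mathbb C(R_q)(\varepsilon)$ be the field generated by $\varepsilon$ and all $F\circ\sigma_\varepsilon$. Let $I_0\subset\mathbb C(R_q)$ consist of the values at $\varepsilon=0$ of those elements of $I$ that have no pole there.

Elements of $\mathbb C(R_q)$ that are algebraically independent over $I_0$ remain so over $I$: divide a relation by its lowest power of $\varepsilon$ and set $\varepsilon=0$. Hence $I_0$ has transcendence degree at least $m$. Choose $F_1,\dots,F_m\in I$ with algebraically independent limits. These limits are first integrals of the lift of $X_0$.

At a general frame and for small $\varepsilon\neq0$, the common kernel of the $dF_i$ is the space $E_q$ of the rescaled flow. It converges to a space containing the $E_q$ of $X_0$. The identity passes to the limit.

(c) Translate $c$ to zero and scale $\mathbb C^k$ by $\varepsilon$. The limiting system has the restricted system as a factor. Apply (b) and (a).

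(d) The local flow $\Phi_t$ of $X$ preserves $E_q$. The defining condition therefore holds for $h\circ\Phi_t$ when $t$ is small. Differentiate at $t=0$. ∎

### A.3 A Reduction Forces an Identity

Fix $n\ge2$. Call a multilinear Lie polynomial *nontrivial* if it does not vanish identically on $\mathrm{Vect}_n$. Its values then span a nonzero ideal, hence all of $\mathrm{Vect}_n$. Consequently, substituting nontrivial polynomials in disjoint variables into a nontrivial polynomial gives a nontrivial polynomial.

**Lemma 2.** *For every $m$, some nontrivial polynomial vanishes on $\mathfrak{gl}_m$. Some nontrivial polynomial vanishes on $\mathrm{Vect}_{n-1}$.*

*Proof.* Let $\mathfrak s$ be $\mathrm{Vect}_n$ or $\mathfrak{sl}_{n+1}$. Take independent $b_1,\dots,b_M\in\mathfrak s$ and elements with $[\mathsf h,\mathsf e]=\mathsf e\neq0$. The adjoint module is simple and has at most countable dimension, so its endomorphisms are scalars. By the Jacobson density theorem, there are linear combinations $A_i$ of products of adjoint operators such that $A_ib_i=\mathsf h$ and $A_ib_l=0$ for $l\neq i$. The expression

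$$
\sum_{\sigma\in S_M}\operatorname{sgn}(\sigma)\,[A_1x_{\sigma(1)},[\dots,[A_Mx_{\sigma(M)},\mathsf e]\dots]]
$$

equals $\mathsf e$ at $x=b$. Expand the $A_i$, keep a term that is nonzero, and replace its fixed elements by distinct variables. This gives a multilinear polynomial $f$ that alternates in $x_1,\dots,x_M$ and is nonzero on $\mathfrak s$. Taking $\mathfrak s=\mathrm{Vect}_n$ and $M=m^2+1$ proves the first claim.

Now take $\mathfrak s=\mathfrak{sl}_{n+1}$ and $M=\dim\mathfrak s=n^2+2n$. Let $B$ be the Killing form. Since $f$ alternates in $\dim\mathfrak s$ variables,

$$
\sum_i f(x_1,\dots,[y,[z,x_i]],\dots,x_M;\dots)=B(y,z)\,f\qquad\text{on }\mathfrak s.
$$

Apply this operation with $M$ new pairs $(y_i,z_i)$, then antisymmetrize in the $y_i$ and in the $z_i$. On $\mathfrak s$, this multiplies $f$ by $M!\det B(y_i,z_j)$, which is not identically zero. Repeat the procedure $\deg f$ times with fresh variables. The resulting polynomial $p$ is nontrivial. Apart from the variables of $f$, its variables form $2\deg f$ alternating blocks of size $M$.

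Evaluate $p$ on monomial fields in $n-1$ variables. Give each field the weight "degree minus one," which is additive under brackets. There are $n-1$ monomial fields of weight $-1$ and $(n-1)^2$ of weight zero. A block of $M$ distinct monomial fields thus has total weight at least

$$
M-(n-1)^2-2(n-1)=2n+1.
$$

The variables of $f$ contribute at least $-\deg f$. Every nonzero value therefore has positive weight and vanishes at the origin. By multilinearity and translation, $p$ vanishes on $\mathrm{Vect}_{n-1}$. ∎

Call a system a *tower* if it has involutive algebraic distributions

$$
TV=T_0\supset T_1\supset\dots\supset T_k=\langle X\rangle
$$

in which every step has one of two types:

- *Small:* $T_j$ has corank at most $n-1$ in $T_{j-1}$.
- *Linear:* $T_j$ is the kernel of an algebraic matrix-valued one-form $\omega$ on $T_{j-1}$ that satisfies $d\omega+\omega\wedge\omega=0$ there.

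**Lemma 3.** *Any finitely many members of $\mathcal F_n$ are rational functions evaluated along one Zariski-dense trajectory of a tower.*

*Proof.* Start with $(\mathbb C,d/dt)$ and follow the construction of the functions. After each operation, restrict to the Zariski closure of the trajectory. Intersecting the distributions with its tangent bundle preserves both types of step.

Two towers can be combined on their product. Use the chain of the first, then that of the second, and finally the small step $\langle X_1,X_2\rangle\supset\langle X_1+X_2\rangle$. Arithmetic and differentiation need no further change.

For a composition $h_2\circ h_1$, use $X_1+(X_1h_1)X_2$ on the product. To invert $h$, first combine with $(\mathbb C,d/dt)$ and then replace $X$ by $X/Xh$.

An algebraic extension or a system from item 3 raises the transcendence degree by at most $n-1$. Pull back the chain and append a small step.

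For a linear system $\dot\Phi=A\Phi$, pass to $V\times GL_m$. On the pullback of $\langle X\rangle$, use $\omega=\Phi^{-1}(d\Phi-A\Phi\,dt)$, where $dt(X)=1$. Writing $\Phi=\Phi_0(t)\Psi$ for a local fundamental solution $\Phi_0$ gives $\omega=\Psi^{-1}d\Psi$, so this is a linear step. Inhomogeneous systems embed in homogeneous ones.

For an abelian function of $a_1,\dots,a_m$, take the product with the abelian variety. Use $\omega=\mathrm{diag}(dv_i-da_i)$, where the $dv_i$ are its invariant forms. ∎

**Lemma 4.** *On a tower, one nontrivial polynomial is an identity for every function.*

*Proof.* Append the small step $T_{k+1}=0$. Each $T_j$ is $X$-invariant. So is each $\omega$, by Cartan's formula and $\omega(X)=0$. By (P), $\mathfrak g$ lies in the Lie algebra $\mathfrak l$ of formal fields that preserve all these objects. Let $\mathfrak l_j$ be its ideal of fields tangent to $T_j$.

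By Frobenius' theorem, there are local blocks of coordinates $x_1,x_2,\dots$ with $T_j=\{dx_1=\dots=dx_j=0\}$. Put $\mathcal O=\mathbb C[[x_1,\dots,x_{j-1}]]$. Taking the $j$th block of components embeds $\mathfrak l_{j-1}/\mathfrak l_j$ in the formal vector fields in $x_j$ with coefficients in $\mathcal O$. At a small step, this quotient satisfies every multilinear identity of $\mathrm{Vect}_{n-1}$.

At a linear step, write $\omega=\Psi^{-1}d\Psi$ locally along $T_{j-1}$. For $Z\in\mathfrak l_{j-1}$, invariance of $\omega$ says that $(Z\Psi)\Psi^{-1}$ is constant along $T_{j-1}$. Thus $Z\mapsto-(Z\Psi)\Psi^{-1}$ is a homomorphism to $\mathfrak{gl}_m(\mathcal O)$ with kernel $\mathfrak l_j$.

In either case, Lemma 2 gives a nontrivial $p_j$ whose values on $\mathfrak l_{j-1}$ lie in $\mathfrak l_j$. Substitute copies of $p_1$ into $p_2$, copies of the result into $p_3$, and so on. The final polynomial is nontrivial and vanishes on $\mathfrak l$. ∎

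**Lemma 5.** *Let $X$ and $\ell$ be a polynomial vector field and a polynomial, with $X\ell\not\equiv0$ and coefficients in a countable algebraically closed field $F\subset\mathbb C$. Let $\theta(t)$ be a trajectory whose initial coordinates are algebraically independent over $F$. If $\ell(\theta(t))\in\mathcal F_n$, then $\ell$ has a nontrivial identity.*

*Proof.* The tower and the rational function supplied by Lemma 3 are defined over a field $F(c_1,\dots,c_m)\subset\mathbb C$. Let $K$ be the function field of the tower over this field. Evaluation along the dense trajectory realizes $K$ as a field of functions of $t$. It contains $\ell(\theta(t))$ and all its derivatives.

Regard $K$ as the function field of a variety over $F$. This variety is again a tower: put the linear step $\mathrm{diag}(dc_1,\dots,dc_m)$ before the old chain.

The coordinates of $\theta(t)$ satisfy no algebraic relation over $F$. Evaluation therefore embeds $F(\ell,X\ell,X^2\ell,\dots)\subset F(\theta)$ in $K$ as a differential field. Extend scalars from $F$ to $\mathbb C$, which preserves irreducibility because $F$ is algebraically closed. We obtain a common factor of the original system and a tower, on which $\ell$ is defined. Apply Lemmas 4 and 1(a). ∎

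The condition on the initial coordinates holds for almost every real initialization, because there are only countably many polynomials over $F$.

### A.4 A Criterion That Excludes Identities

Let $\dim V=n+1$, and let $\Gamma\subset V$ be a smooth connected invariant curve on which $X$ has no zeros. Fix a small transversal $\Delta\cong(\mathbb C^n,0)$. Following trajectories along loops of $\Gamma$ defines the *holonomy group*, which consists of germs of automorphisms of $\Delta$.

Let $H_j$ be the Zariski closure of its $j$-jets. The maps $H_{j+1}\to H_j$ are onto. Let $\mathfrak h$ be the inverse limit of their Lie algebras, viewed as formal vector fields on $\Delta$. The lowest-degree homogeneous parts of its elements span a Lie algebra $\mathfrak a\subset\mathrm{Vect}_n$.

**Lemma 6.** *Suppose that, at some point of $\mathbb C^n$, every finite jet of a vector field is attained by an element of $\mathfrak a$. If $dh\wedge d(Xh)\not\equiv0$, then $h$ has no nontrivial identity.*

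*Proof.* Let $\bar R_q$ be the variety of $q$-jets of submersions $(V,x)\to(\mathbb C^n,0)$ that are constant along trajectories. It is a factor of $R_q$, since restricting a general frame to a coordinate hyperplane gives a parametrized transversal. We first show that every rational first integral on $\bar R_q$ is constant.

Such an integral induces a holonomy-invariant function $A/B$ on the $q$-frames of $\Delta$. Here $A$ and $B$ are polynomials in the derivatives of the frame, with holomorphic coefficients on $\Delta$. The equation $A\,\phi^*B=B\,\phi^*A$, truncated at order $j$ on $\Delta$, is an algebraic condition on the $(j+q)$-jet of $\phi$. It holds on the holonomy group and hence on $H_{j+q}$. Differentiating at the identity and letting $j\to\infty$ shows that the lift of every $Z\in\mathfrak h$ annihilates $A/B$.

Choose homogeneous elements of $\mathfrak a$ whose $q$-jets form a basis at the given point, and lift them to $\mathfrak h$. The determinant of the $q$-jets of the lifts is a power series on $\Delta$. Its lowest term is the corresponding determinant for the homogeneous elements, which is nonzero. Hence $d(A/B)=0$.

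By (F), $E_q$ maps onto the tangent space of $\bar R_q$. Elements of $\mathfrak g$ commute with $X$, so they induce vector fields on the local space of trajectories. We have shown that these induced fields have arbitrary finite jets. If $p$ is nontrivial, its values on $\mathfrak g$ therefore span a subspace of $T_xV$ of codimension at most one. If $p$ were an identity for $h$, both $dh$ and $d(Xh)$ would annihilate this subspace, by Lemma 1(d). This contradicts their independence. ∎

The next lemma turns the three effects of Section 3.2 into the hypothesis of Lemma 6.

**Lemma 7.** *Suppose that $\mathbb C^n$ is a sum of planes $V_2,\dots,V_r$, with coordinates $(x_j,y_j)$, and possibly lines with coordinates $z_{ij}=z_{ji}$ for $2\le i<j\le r$. Suppose that $\mathfrak a$ contains:*

1. *every $\mathfrak{gl}(V_j)$;*
2. *a field $C=\sum_j\chi_j\,x_j\partial_{x_j}$, where $\chi_j=\sum_l b_{jl}y_l^2+\sum_{l\neq j}b'_{jl}z_{jl}^2$, all displayed coefficients are nonzero, and $\sum_jb_{jl}\neq0$;*
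3. *for each $z_{ij}$, a field $B_{ij}\partial_{z_{ij}}$ with $B_{ij}$ a nonzero bilinear form on $V_i\times V_j$.*

*Then $\mathfrak a$ attains every finite jet at any point whose components in all the $V_j$ are nonzero. When there are no $z$ coordinates, the terms involving them are omitted.*

*Proof.* We have $[y_j\partial_{x_j},C]=\chi_jy_j\partial_{x_j}$. Decomposing this field under the adjoint actions of the $y_l\partial_{y_l}$ shows that $\mathfrak a$ contains

$$
y_l^2y_j\partial_{x_j}\ \ \text{for all }j,l,\qquad\text{and}\qquad \Big(\sum_{l\neq j}b'_{jl}z_{jl}^2\Big)y_j\partial_{x_j}.\tag{3}
$$

The field $y_j^3\partial_{x_j}$ has a quartic Hamiltonian. Binary forms of each degree form an irreducible $\mathfrak{sl}_2$-module, so $\mathfrak a$ contains the fields of all quartic Hamiltonians on $V_j$. Taking Poisson brackets and using irreducibility again gives every even polynomial Hamiltonian.

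Let $\mathfrak b$ be the closure of $\mathfrak a$ among formal fields at the chosen point. Even polynomials attain all finite jets at a nonzero point of $V_j$. Hence $\partial_{x_j},\partial_{y_j}\in\mathfrak b$.

Bracketing with constant fields differentiates. From item 3 we obtain $\partial_{z_{ij}}$, and also a nonzero linear form on $V_i$ times $\partial_{z_{ij}}$. From (3) we then obtain $y_l\partial_{x_j}$ and $z_{jl}\partial_{x_j}$. Together with item 1, these linear fields connect every coordinate to every other and generate $\mathfrak{gl}_n$. Thus $\mathfrak b$ contains all affine fields.

It also contains the divergence-free field $y_j^2\partial_{x_j}$, and the quadratic field $[\partial_{y_l},C]$, whose divergence is $2y_l\sum_jb_{jl}\neq0$. It therefore contains all quadratic fields, and hence $\mathrm{Vect}_n$. ∎

### A.5 Proof of Theorem 1

Let $N$ be the claimed dimension and put $n=N-1\ge2$. By Proposition 1 and Lemma 5, it suffices to show that $\ell$ has no nontrivial identity. Suppose it has one. All variables are now complex, and transposes involve no conjugation.

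**Step 0: passing to one level set.** Setting all but $r$ neurons to zero gives an invariant subspace. By Lemma 1(c), we may assume $d=r$.

In the anisotropic case, substitute $\theta/\varepsilon$ for $\theta$, and multiply the vector field by $\varepsilon^2$ and the loss by $\varepsilon^4$. By Lemma 1(b), we may assume $\beta=0$. After a rotation and a rescaling of time,

$$
\Sigma=\mathrm{diag}(1,\rho_2,\dots,\rho_r),\qquad 0<\rho_j<1,\quad\text{with the }\rho_j\text{ distinct}.
$$

In the whitened case, take $\Sigma=I$ and $\beta=\mathbf e_1$.

Choose real numbers $\delta_2,\dots,\delta_r>1$ that are algebraically independent over the field generated by the entries of $\Sigma$. Put $\delta_1=1$ in the anisotropic case and $\delta_1=0$ in the whitened case. The level set $D=\mathrm{diag}(\delta_1,\dots,\delta_r)$ contains the invariant curve

$$
u=u_1\mathbf e_1,\qquad W=\mathrm{diag}(w,\sqrt{\delta_2},\dots,\sqrt{\delta_r}),\qquad w^2-u_1^2=\delta_1,
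$$

where we take the branch $w=u_1$ in the whitened case. Let $\Gamma$ be this curve with its equilibria removed.

The network is a factor of the flow on pairs $(\theta_0,g)$ from Section A.1, through the map $\theta=\theta_0g$. By Lemma 1(a) and (c), the identity passes to the orbit $\theta_0SO(J)$ of a point $\theta_0\in\Gamma$. The stabilizer of $\theta_0$ is trivial, since $\theta_0$ has rank $r$ and a special orthogonal map fixing a hyperplane pointwise is the identity. The orbit thus has dimension $r(r+1)/2$.

Near the points of the curve with $w\neq0$, the equations $WW^T-uu^T=D$ can be solved for all entries except

$$
u_1,\qquad u_j,\quad a_j=W_{j1}\ \ (j\ge2),\qquad z_{ij}=\sqrt{\delta_j}\,W_{ij}\ \ (2\le i<j).
$$

These are local coordinates on the orbit.

In the anisotropic case, let $V$ be the orbit. In the whitened case, let $V$ be its factor (2). That factor lies in the hypersurface $\det(D+uu^T-aa^T)=0$, which is smooth along the curve for $u_1\neq0$, with coordinates $u_1,u_j,a_j$. In both cases $\dim V=n+1$, and $\ell$ has a nontrivial identity on $V$.

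For each $j\ge2$, changing the signs of both neuron $j$ and input $j$ preserves the flow and fixes $\Gamma$ pointwise. These symmetries commute with the holonomy. They act by distinct characters on the planes $V_j$ with coordinates $(u_j,a_j)$ and on the lines $z_{ij}$. We now verify the three hypotheses of Lemma 7.

**Step 1: holonomy near a minimum.** The curve passes through a global minimum $\theta_*$. It is $(u_1,w)=(0,1)$ in the anisotropic case and $(1,1)$ in the whitened case. Near $\theta_*$, the minima form a submanifold of $V$ of codimension $r$. Denote coordinates on it by $\zeta$.

The normal decay rates $\kappa_1(\zeta),\dots,\kappa_r(\zeta)$ are the eigenvalues of $W\Sigma W^T$ in the anisotropic case, and of $D+uu^T+(u^Tu)I$ in the whitened case. At $\theta_*$ they are $1,\rho_j\delta_j$ and $2,1+\delta_j$, respectively. Both lists are positive and linearly independent over $\mathbb Q$.

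Nearby trajectories converge uniformly, so their limits depend holomorphically on their starting points. This extends $\zeta$ to local first integrals. Poincaré's theorem on their fibers gives coordinates, compatible with the sign changes, in which

$$
\dot x_i=-\kappa_i(\zeta)x_i,\qquad\dot\zeta=0.
$$

The curve is the fixed set of the sign changes, so it is the $x_1$-axis. The holonomy around $x_1=0$ is

$$
x_j\mapsto e^{2\pi i\mu_j(\zeta)}x_j,\qquad\zeta\mapsto\zeta,\qquad\text{where }\mu_j=\kappa_j/\kappa_1.
$$

An algebraic group contains the semisimple and unipotent parts of its elements. Since $1,\mu_2(0),\dots,\mu_r(0)$ are independent over $\mathbb Q$, the semisimple part generates a Zariski-dense subgroup of the torus that scales the $x_j$. Hence

$$
x_j\partial_{x_j}\in\mathfrak h\ \ (j\ge2),\qquad\sum_{j\ge2}\big(\mu_j(\zeta)-\mu_j(0)\big)x_j\partial_{x_j}\in\mathfrak h.\tag{4}
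$$

We compute the quadratic part of $\mu_j$ in each case.

*Anisotropic case.* The minima are $u=0$, $W=D^{1/2}\exp(\zeta)$ with $\zeta$ antisymmetric. Put $\rho_1=1$. By the sign symmetries, $\log\kappa_i$ has no linear or mixed quadratic terms. A rotation by $\zeta_{il}$ in the $(i,l)$ plane preserves $\kappa_i\kappa_l$ and changes $\kappa_i+\kappa_l$ by $-(\delta_i-\delta_l)(\rho_i-\rho_l)\sin^2\zeta_{il}$. Therefore

$$
\log\frac{\kappa_i(\zeta)}{\kappa_i(0)}=\sum_{l\neq i}c_{il}\zeta_{il}^2+O(|\zeta|^3),\qquad c_{il}=-c_{li}=-\frac{(\delta_i-\delta_l)(\rho_i-\rho_l)}{\rho_i\delta_i-\rho_l\delta_l}\neq0.
$$

Put $y_l=\zeta_{1l}$. The coefficient of $y_l^2$ in $\mu_j$ is $-\mu_j(0)c_{1l}$ for $j\neq l$, and twice that for $j=l$. For fixed $l$, these coefficients are nonzero and have the same sign. For $j,l\ge2$, the coefficient of $\zeta_{jl}^2$ is $\mu_j(0)c_{jl}\neq0$. By the sign symmetries, $\zeta_{jl}$ is a nonzero multiple of $z_{jl}$ to first order on the transversal.

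*Whitened case.* The minima satisfy $a=(D+u^Tu)u$ and $(u^Tu)^2+u^TDu=1$. Use $y_j=u_j$ as coordinates on them, and put $h_j=\delta_j/(\delta_j-1)>0$. To second order,

$$
u^Tu=1-\tfrac12\sum_l\delta_ly_l^2,\qquad\kappa_j=\delta_j+u^Tu+h_jy_j^2,\qquad\kappa_1=2u^Tu-\sum_lh_ly_l^2.
$$

The second formula follows from the equation $\sum_iu_i^2/(\lambda-\delta_i)=1$ for the eigenvalues of $D+uu^T$. The third follows by taking the trace. Thus the coefficient of $y_l^2$ in $\log\mu_j$ is at least

$$
\frac{\delta_l+h_l}{2}-\frac{\delta_l}{2(1+\delta_j)}>0.
$$

In both cases, $(x_j,y_j)$ are coordinates on $V_j$ to first order. The leading term of the last field in (4) satisfies item 2 of Lemma 7.

**Step 2: linear holonomy.** Put $s=u_1^2$. In the whitened case, linearizing (2) along $\Gamma$ gives

$$
\dot s=2s(1-s),\qquad\dot u_j=a_j-(\delta_j+s)u_j,\qquad\dot a_j=(1-s)u_j.\tag{5}
$$

In the anisotropic case, put $v=W^Tu$, $m_j=a_jw/u_1$ and $\alpha_j=\rho_j(\delta_j+s)$. On $\Gamma$ we have $v_1=u_1w$ and $\frac{d}{dt}(w/u_1)=w/u_1$. Row $j$ of the equation $Wv=(D+u^Tu)u$ gives, to first order,

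$$
\sqrt{\delta_j}\,v_j=(\delta_j+s)u_j-sm_j.
$$

Substituting into $\dot u_j=-v_1a_j-\rho_j\sqrt{\delta_j}\,v_j$ and $\dot a_j=-v_1u_j$ yields

$$
\dot s=-2s(s+1),\qquad\dot u_j=-\alpha_ju_j-(1-\rho_j)sm_j,\qquad\dot m_j=m_j-(s+1)u_j.\tag{6}
$$

Since $\dot W_{ij}=-\rho_jv_ju_i$, we also have, up to cubic terms,

$$
\dot z_{ij}=-u_i(\alpha_ju_j-\rho_jsm_j).\tag{7}
$$

The linear holonomy therefore fixes each $z_{ij}$ and preserves each $V_j$.

With $s$ as the independent variable, (5) and (6) are Fuchsian systems. Their residues have the following eigenvalues, where we drop the index $j$.

| Case | At $s=0$ | At $s=-1$ or $s=1$ | Sum of the residues |
|---|---|---|---|
| Anisotropic | $\rho\delta/2,\ -1/2$ | $\rho(1-\delta)/2,\ 1/2$ | $1/2,\ (\rho-1)/2$ |
| Whitened | $(-\delta\pm\sqrt{\delta^2+4})/4$ | $(1+\delta)/2,\ 0$ | $1/2,\ 0$ |

The curve $\Gamma$ is a finite unramified cover of the punctured $s$-line. The monodromy groups over the two curves therefore have Zariski closures with the same identity component.

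Suppose this component preserves a line in $V_j$. Then some positive powers of $M_0$ and $M_1$ preserve it. In each of the first two columns, the two eigenvalues differ by an irrational number, so $M_0$ and $M_1$ have the same eigenlines as their powers. The line is thus invariant under both. Some entry of the first column plus some entry of the second must then equal an entry of the third, modulo $\mathbb Z$.

In the whitened case this is impossible, because $\delta$ is transcendental. In the anisotropic case $\delta$ must cancel, so the sum is $0$ or $\rho/2$. Subtracting an entry of the third column leaves $\pm1/2$ or $\pm(1-\rho)/2$. None of these is an integer.

Hence the linear part of $\mathfrak h$ acts irreducibly on $V_j$, and its image there contains $\mathfrak{sl}(V_j)$. Bracketing with $x_j\partial_{x_j}$ from (4) isolates the $j$th block. The linear part of $\mathfrak h$ is therefore exactly $\bigoplus_j\mathfrak{gl}(V_j)$. This is item 1 of Lemma 7.

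**Step 3: quadratic holonomy.** This step is needed only in the anisotropic case. Fix $2\le i<j$. Modulo cubic terms, $\mathfrak h$ acts on the five-dimensional space spanned by $z_{ij}$ and the bilinear forms on $V_i\times V_j$. This action comes from the monodromy of the Fuchsian system that (6) and (7) define for these five quantities.

Suppose that every element of $\mathfrak h$ with zero linear part acts trivially on this space. The action then factors through $\bigoplus_l\mathfrak{gl}(V_l)$. The identity matrix of $\mathfrak{gl}(V_i)$ is central. It acts invertibly on the bilinear forms and by zero on the quotient. Its kernel is thus the unique line annihilated by $\mathfrak h$, and this line is spanned by $z_{ij}$ minus a bilinear form.

The identity component is normal in the closure of the monodromy group. By uniqueness, the line is invariant under the whole monodromy over the $s$-line. The coefficient of $z_{ij}$ is preserved, so the line is fixed pointwise. We obtain a single-valued, hence rational, first integral $z_{ij}-K$, where

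$$
K=K_1u_iu_j+K_2u_im_j+K_3m_iu_j+K_4m_im_j,\qquad K_1,\dots,K_4\in\mathbb C(s).
$$

Its poles can lie only at $0,-1,\infty$. At a finite pole of order $k\ge1$, the leading coefficient must be a left eigenvector, with eigenvalue $k$, of the residue on $V_i\otimes V_j$. A pole of order $k$ at infinity requires $-k$ to be an eigenvalue of the sum of the residues. These eigenvalues are sums of two entries from one column of the table, one for $i$ and one for $j$. The only possibility is a simple pole at $s=-1$, with eigenvector $m_im_j$. Hence $K_1,K_2,K_3$ are constants, and $K_4$ is regular at $0$.

Now compare $\dot K$ with (7).

- The coefficient of $m_im_j$ at $s=0$ gives $K_4(0)=0$.
- The coefficients of $u_im_j$ and $m_iu_j$ at $s=0$ then give $(1-\rho_i\delta_i)K_2=(1-\rho_j\delta_j)K_3=0$, so $K_2=K_3=0$.
- The coefficient of $u_iu_j$ now gives $K_1(\alpha_i+\alpha_j)=\alpha_j$ for all $s$.

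The last equation forces $\delta_i=\delta_j$, a contradiction.

So $\mathfrak a$ contains a quadratic field that sends $z_{ij}$ to a nonzero bilinear form on $V_i\times V_j$. Decompose it under the identity matrices of the $\mathfrak{gl}(V_l)$. Keep the component of weight one for $l=i,j$ and weight zero for all other $l$. By the sign symmetries, this component is $B_{ij}\partial_{z_{ij}}$ with $B_{ij}\neq0$. This is item 3 of Lemma 7.

**Step 4: the contradiction.** At $\theta_*$, the Hessian of the network loss is real and symmetric, with distinct positive eigenvalues $\kappa_i$ in the normal directions. In the coordinates of Step 1,

$$
\ell=\sum_ic_ix_i^2+\cdots,\qquad X\ell=-2\sum_i\kappa_i(0)c_ix_i^2+\cdots,\qquad c_i\neq0,
$$

where the dots denote terms of degree at least three. Since $r\ge2$ and $\kappa_1(0)\neq\kappa_2(0)$, we have $d\ell\wedge d(X\ell)\not\equiv0$. By Lemmas 6 and 7, $\ell$ has no nontrivial identity on $V$. This contradicts Step 0. ∎

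### A.6 Proofs of the Corollaries

*Corollary 1.* Let $n$ be one less than the claimed bound. By Lemma 5, it suffices to transfer a nontrivial identity to the two-layer network with $d=r=k$, where Section A.5 excludes it.

Set all but $k$ neurons in each hidden layer to zero. If $L\ge3$, scale the first and last layers by $\varepsilon^{L-2}$ and every other layer by $\varepsilon^{-2}$. The loss is unchanged. After multiplying the vector field by $\varepsilon^{2(L-2)}$, the limit trains the first and last layers and freezes the others. Restrict the frozen layers to identity matrices. By Lemma 1, the identity passes to a two-layer network.

In case 1, remove the target by the scaling in Step 0. Then restrict to one output and to $k$ input eigenvectors with distinct eigenvalues, by setting the remaining output rows and input columns to zero. This subspace is invariant.

In case 2 with a rank-one target, rotate and rescale the target to $\mathbf e_1\mathbf e_1^T$. Restrict in the same way to the first output and the first $k$ inputs. For almost every target, apply Lemma 5 with the target entries as additional variables whose derivatives are zero. Then use Lemma 1(c) to specialize them to a rank-one target. ∎

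*Corollary 2.* After rescaling, the loss is $\frac12\|Uw-y\|^2$, where $w\in\mathbb R^d$, $U\in\mathbb R^{c\times d}$ and $y\neq0$. This is (1) with $u=w$, $W=U^T$, $\Sigma=I_c$ and $\beta=y$. Apply part 2 of Theorem 1. ∎
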